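# Outcome-Level UCB: A One-Sided Regret Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Kempe and Munos (2025) model LLM reasoning as a bandit in which many arms share $m$ outcomes. Their main theorem states that, under strong generalization, outcome-level UCB has regret $O(\sqrt{mT\log T})$. Their proof invokes the classical UCB theorem, whose standard proofs control the estimation error of every arm. We give a short, self-contained proof that uses *one tail of one arm*. The key observation is that an outcome's index, multiplied by its count, equals the reward already collected from it plus a square-root term. Applying this at each outcome's last pull and summing gives regret at most $\sqrt{2mT\log T}+m+1$, for the same algorithm under the same assumptions. The constant $\sqrt2$ is sharp for this algorithm. We also give a one-paragraph proof of the companion lower bound.

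## 1 Introduction

A language model can reach the same answer through many reasoning traces. Song et al. (2025) capture this with the *outcome-based bandit*, where each of $K$ arms leads to one of $m\ll K$ outcomes and the outcome determines the mean reward. They show that this structure alone does not remove the dependence on $K$. Their main theorem removes it when the learner can generalize across arms with the same outcome.

Their proof reduces the problem to an $m$-armed bandit and then cites the guarantee for UCB1 (Auer et al., 2002). The reduction is immediate, so a simpler proof has to simplify the analysis of UCB1 itself. The simplest analysis we know is the clean-event argument (Slivkins, 2019, §1.3). It shows that all empirical means are accurate, deduces that each pulled arm has a small gap, and converts gaps into regret.

We show that the passage from empirical means to true means can be skipped. An empirical mean times its count *is* the reward collected, whether or not it is an accurate estimate.

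**Our contributions**

1. We prove the main theorem of Song et al. at full strength, including their time-varying bonus (Appendix A.3). The proof uses no gaps and no concentration for suboptimal outcomes. Its only tools are Cauchy–Schwarz and Hoeffding's inequality, whose proof we include.
2. We show that the resulting leading constant cannot be improved (Appendix A.4).
3. We derive their $\Omega(\min\{T,K\})$ lower bound from a single union bound (Appendix A.2).

## 2 Outcome-Based Bandits: Regret from Collected Rewards

### 2.1 Results

Without generalization, the learner pays for finding a rare optimal class.

**Theorem 1 (Informal version of Theorem A.1).** *Every algorithm has regret $\Omega(\min\{T,K\})$ on some outcome-based bandit with $K$ arms.*

With generalization, only the number of outcomes matters.

**Theorem 2 (Informal version of Theorem A.2).** *Under strong generalization, outcome-level UCB has regret at most $\sqrt{2mT\log T}+m+1$.*

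To see the idea, suppose UCB selects an outcome that has so far paid a total of $S$ over $n$ pulls. If the optimal outcome's index is at least its mean $\mu^\star$, then so is the selected index:

$$
\mu^\star\le \frac Sn+\sqrt{\frac{2\log t}{n}},
\qquad\text{that is,}\qquad
n\mu^\star-S\le\sqrt{2n\log t}.
$$

The quantity $n\mu^\star-S$ is already the realized regret on those $n$ pulls. It remains to add one such inequality per outcome.

### 2.2 One-Sided vs. Two-Sided Analysis

The table lists the steps that are removed.

| | Auer et al., as used by Song et al. | Clean event (Slivkins) | This paper |
|---|---|---|---|
| Concentration | Lower tail of the best arm, upper tail of every other arm | Both tails of every arm | Lower tail of the best arm |
| Use of gaps | Bound pulls in terms of gaps, then eliminate the gaps | Bound each gap by twice the bonus | None |
| Logarithm in the bonus | $\log t$ | $\log T$ | $\log t$ |

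The last row matters because the algorithm of Song et al. uses $\log t$, so its early indices are less reliable. Our argument needs no burn-in period for this. A failure at round $t$ can invalidate the inequality of only one outcome, which has fewer than $t$ earlier pulls.

## 3 Related Work

### 3.1 Analyses of UCB

The index, and the union bound over sample sizes that we use for the optimal outcome, are from Auer et al. (2002). Looking at each arm's last pull and summing square roots by concavity are both standard (Slivkins, 2019). Foster and Rakhlin (2023) instead sum confidence widths over rounds. Krishnamurthy (2025) gives a short unified proof of gap-dependent bounds. All four use concentration for every arm.

The worst-case factor $\sqrt{\log T}$ is known to be unavoidable for UCB (Kalvit and Zeevi, 2021; Han et al., 2024). The latter work compares UCB with a noiseless counterpart, and our sharpness example is also noiseless.

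### 3.2 Guarantees from a Single Reliable Arm

The closest argument is that of Abbasi-Yadkori, Pacchiano and Phan (2020, Theorem 2.1). They bound each base learner's realized regret at its last play, assuming a guarantee only for the best learner, and we credit that accounting to them. They analyze a different selection rule, regret balancing, and their stated bound yields order $m\sqrt{T\log T}$ for $m$ arms. Our observation is that the unmodified UCB rule supplies such an inequality with each arm's *own* count on the right, which gives $\sqrt m$ in place of $m$.

Cutkosky et al. (2020) also need only one well-specified learner, but add an elimination test to UCB. Esmaeili et al. (2025) show that, with a constant number of strategic arms, UCB earns $\mu T-o(T)$ whenever one honest arm has mean $\mu$. The principle that one reliable arm suffices is therefore known. We are not aware of its earlier use to obtain the short proof or the sharp bound given here.

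## 4 Conclusion and Discussion

The regret bound for outcome-level UCB follows from optimism for one outcome and one rearrangement of the index. The method has two limitations. It does not by itself give logarithmic gap-dependent bounds, which require information about suboptimal outcomes. It also relies on the index using the plain average of the collected rewards. We treat the two theorems in the main text of Song et al., and not their appendix variants for balanced partitions and soft generalization.

## A Theoretical Results

### A.1 Problem Setup

**Arms and outcomes.** An unknown surjection $\phi$ maps a set $\mathcal A$ of $K$ arms onto a set $\mathcal O$ of $m$ outcomes. The class of outcome $o$ is $\mathcal A_o=\phi^{-1}(o)$. The class sizes $s_o=|\mathcal A_o|$ are arbitrary.

**Rewards and protocol.** Each arm $a$ has a reward distribution on $[0,1]$ with mean $\mu(\phi(a))$. In round $t$ the learner pulls an arm $A_t$. It sees the outcome $O_t=\phi(A_t)$ and a fresh draw $r_t$ from that arm's distribution. We fix an outcome $o^\star$ with the largest mean $\mu^\star$.

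**Performance metric.** Since $\mathbb E[r_t\mid A_t]=\mu(O_t)$, the expected pseudo-regret is

$$
R_T:=\mathbb E\sum_{t=1}^T\big(\mu^\star-\mu(O_t)\big)=\mathbb E\sum_{t=1}^T(\mu^\star-r_t). \tag{1}
$$

### A.2 Lower Bound

Here the learner discovers an arm's outcome only by pulling that arm.

**Theorem A.1 (Lower bound without generalization).** *Fix the class sizes, write $s=s_{o^\star}$, and let $\Delta\in(0,\frac12]$. Let rewards be Bernoulli with mean $\frac12+\Delta$ for $o^\star$ and $\frac12$ for every other outcome. For every randomized algorithm and every $T$, some partition with these sizes gives*

$$
R_T\ge\Delta\sum_{t=1}^T\max\Big\{0,\,1-\frac{ts}{K}\Big\}.
$$

*If $s\le K/2$, this is at least $\frac{\Delta}{8}\min\{T,K/s\}$.*

*Proof.* Choose the partition uniformly at random. Given the past, the outcome of any unpulled arm is a uniform draw from the multiset of unrevealed labels. We may therefore generate the interaction by shuffling a deck with $s_o$ cards labelled $o$, and dealing the next card whenever a new arm is pulled. The arm pulled in round $t$ holds one of the top $t$ cards, so $\Pr(O_t=o^\star)\le ts/K$. This proves the first bound on average over partitions, and hence for some partition. If $s\le K/2$, the first $\min\{T,\lfloor K/(2s)\rfloor\}$ summands are each at least $\frac12$, and $\lfloor K/(2s)\rfloor\ge K/(4s)$. ∎

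**Remark.** Taking $s=1$ and $\Delta=\frac12$ gives Theorem 1. Song et al. state the bound $c\Delta\min\{T,K/s\}$ for all $s\le K$. A universal constant $c$ requires $s/K$ to stay away from $1$, because at $T=1$ a uniformly random pull has regret $\Delta(1-s/K)$.

### A.3 Upper Bound under Strong Generalization

**Assumption 1 (Strong generalization; Song et al., 2025).** The first observation of an outcome $o$ reveals its whole class $\mathcal A_o$.

Let $n_t(o)$ be the number of rounds before $t$ with outcome $o$, and let $S_t(o)$ be the total reward in those rounds.

> **Algorithm 1 (Partition-Aware UCB; Song et al., 2025, Algorithm 2).**
>
> 1. In each round $t\le m$, pull any arm outside the revealed classes. Make it the representative of its outcome.
> 2. In each round $t>m$, pull the representative of any outcome that maximizes
>
> $$\mathrm{UCB}_t(o)=\frac{S_t(o)}{n_t(o)}+\sqrt{\frac{2\log t}{n_t(o)}}.$$

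Song et al. run step 1 until every outcome has been seen. Each such pull reveals a new outcome, so this takes exactly $m$ rounds.

**Theorem A.2 (Main theorem).** *Under Assumption 1, for every partition and every $T\ge1$, Algorithm 1 satisfies*

$$
R_T\le\sqrt{2mT\log T}+\min\{m,T\}+1 .
$$

*Since $\min\{m,T\}\le\sqrt{mT}$, this gives $R_T=O(\sqrt{mT\log T})$ uniformly over $K$, $m$ and $T\ge2$.*

*Proof.* As $R_T\le T$, we may assume $T>m$. Call round $t$ *bad* if $t>m$ and $\mathrm{UCB}_t(o^\star)<\mu^\star$.

When the representative of $o^\star$ is chosen, draw its successive rewards $X_1,X_2,\dots$ in advance. Given that choice, they are i.i.d. with mean $\mu^\star$. Hoeffding's inequality (Lemma A.4) and a union bound over the value of $n_t(o^\star)$ give

$$
\Pr(t\text{ is bad})\le\sum_{n=1}^{t}\Pr\Big(n\mu^\star-\sum_{i=1}^nX_i\ge\sqrt{2n\log t}\Big)\le t\cdot t^{-4}=t^{-3}. \tag{2}
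$$

For each outcome $o$, let $t_o\le T$ be the last round with that outcome. Put $n_o=n_{t_o}(o)$ and $S_o=S_{t_o}(o)$. On every sample path,

$$
n_o\mu^\star-S_o\le\sqrt{2n_o\log T}+t_o\,\mathbf 1\{t_o\text{ is bad}\}. \tag{3}
$$

Indeed, if $t_o\le m$, the left side is $0$. If $t_o$ is bad, the left side is at most $n_o<t_o$. Otherwise $\mu^\star\le \mathrm{UCB}_{t_o}(o^\star)\le \mathrm{UCB}_{t_o}(o)$, and multiplying by $n_o$ gives (3).

Now sum (3) over $o$. The left sides add up to the sum of $\mu^\star-r_t$ over all rounds except the $m$ distinct rounds $t_o$, and each of those contributes at most $1$. Since $\sum_on_o\le T$, Cauchy–Schwarz gives $\sum_o\sqrt{n_o}\le\sqrt{mT}$. Hence

$$
\sum_{t=1}^T(\mu^\star-r_t)\le m+\sqrt{2mT\log T}+\sum_{t=m+1}^Tt\,\mathbf 1\{t\text{ is bad}\}.
$$

By (1), the left side has expectation $R_T$. By (2), the last sum has expectation at most $\sum_{t\ge2}t^{-2}<1$. ∎

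### A.4 Sharpness of the Constant

This subsection is not needed for Theorem A.2. It shows that the short proof loses nothing in the leading constant.

**Proposition A.3.** *Fix $\varepsilon\in(0,1)$. For all sufficiently large $m$ and all $T\ge m^2$, there is an instance on which Algorithm 1 has*

$$
R_T\ge(1-\varepsilon)^2\sqrt{2mT\log T}-1 .
$$

*Proof.* Let $b=\sqrt{2m\log T/T}$, which is at most $1$ for large $m$. Give $o^\star$ the constant reward $(1-\varepsilon)b$, and give every other outcome reward $0$.

Let $t$ be the last round with outcome $o^\star$, and suppose $n_t(o^\star)\ge\varepsilon T$. Then $t>\max\{m,\varepsilon T\}$. Some other outcome $o$ has $n_t(o)\le T/(m-1)$, so

$$
(1-\varepsilon)b+\sqrt{\frac{2\log T}{\varepsilon T}}\ \ge\ \mathrm{UCB}_t(o^\star)\ \ge\ \mathrm{UCB}_t(o)\ \ge\ \sqrt{\frac{2(m-1)\log(\varepsilon T)}{T}}.
$$

Divide by $b$ and let $m\to\infty$. Uniformly over $T\ge m^2$, the left side tends to $1-\varepsilon$ and the right side tends to $1$, a contradiction. So for large $m$, the outcome $o^\star$ occurs at most $\varepsilon T+1$ times, and

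$$
R_T\ge\big((1-\varepsilon)T-1\big)(1-\varepsilon)b\ge(1-\varepsilon)^2\,Tb-1. \qquad ∎
$$

### A.5 Technical Lemma

We include the standard proof of the one concentration inequality used above.

**Lemma A.4 (Hoeffding, 1963).** *If $X_1,\dots,X_n$ are i.i.d. in $[0,1]$ with mean $\mu$, then for every $x\ge0$,*

$$
\Pr\Big(n\mu-\sum_{i=1}^nX_i\ge x\Big)\le e^{-2x^2/n}.
$$

*Proof.* Let $\psi(\lambda)=\log\mathbb E\,e^{\lambda(\mu-X_1)}$, so that $\psi(0)=\psi'(0)=0$. The second derivative $\psi''(\lambda)$ is the variance of an exponentially tilted distribution on $[0,1]$, and is therefore at most $\frac14$. Thus $\psi(\lambda)\le\lambda^2/8$. For $\lambda\ge0$, Markov's inequality bounds the probability by $e^{-\lambda x+n\lambda^2/8}$. Take $\lambda=4x/n$. ∎
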